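# A SHORT PROOF OF ONE-SIDED CONSISTENCY FOR THE PLAUSIBLE LIPSCHITZ ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Plausible inference uses the structure of a simulation's mean response, such as Lipschitz continuity, to draw conclusions about systems that were never simulated. When the Lipschitz constant is unknown, Keslin, Apley, and Nelson estimate it by the smallest value that the data do not reject. Their main theorem says that the probability of underestimating the constant by a fixed amount vanishes as the design grows. It assumes normal outputs with variances bounded away from zero and infinity, an i.i.d. design with full support on a compact space, and balanced replication counts of at least four. We give a short, self-contained proof under the same assumptions. A deterministic inequality reduces the comparison with all candidate functions to finitely many sums of independent variables, and Chebyshev's inequality completes the argument. Bounded and diverging replication counts are treated together, and the candidate functions need not be uniformly bounded.

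## 1 INTRODUCTION

A stochastic simulation can usually be run at only a few of the systems of interest. If the mean performance $\mu(x)$ is a Lipschitz function of the decision variable $x$, then those runs also constrain performance elsewhere. The strength of the constraint depends on the Lipschitz constant $\lambda^\star$, which typically has to be learned from the same noisy outputs.

Keslin et al. (2024) measure the fit of a candidate function $\phi$ by a discrepancy $d(\phi)$, a weighted sum of absolute residuals over $k$ design points. Their estimator $\widehat\lambda_{1-\beta}$ is the smallest Lipschitz constant that allows the discrepancy to fall to the $1-\beta$ quantile of $d(\mu)$. By construction it is a lower confidence bound for $\lambda^\star$. Their main result, Theorem 2 of that paper, is that this bound does not remain too low:

$$
\mathbb P\big(\widehat\lambda_{1-\beta}\le\lambda^\star-\varepsilon\big)\to0\quad\text{as }k\to\infty,\text{ for every }\varepsilon>0 .
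$$

Here $\beta>0$, the outputs are normal with variances bounded away from zero and infinity, the design is i.i.d. with full support on a compact space, and the replication counts are balanced and at least four. The difficulty is that the counts may stay bounded. In that case no individual sample mean converges, and yet an infinite-dimensional family of candidates must be rejected simultaneously.

Our proof keeps track of the signs of the residuals. If moving from $\mu$ to $\phi$ changed no sign, then $d(\phi)-d(\mu)$ would be a linear function of $\mu-\phi$ with symmetric random coefficients. These coefficients nearly cancel on any small cell of the decision space. Each residual that does change sign adds a positive penalty to this linear function. A candidate whose Lipschitz constant is too small must miss $\mu$ throughout one of two fixed neighborhoods, so it changes the signs in one of two sets of residuals that can be named without knowing the candidate. The resulting penalty is at least of order $k$, whereas the cutoff allows an excess of order only $\sqrt k$.

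Section 2 compares this argument with earlier ones, and Section 3 defines the estimator. Section 4 contains the theorem and its complete proof. Section 5 records extensions that follow from the same proof.

## 2 LITERATURE REVIEW

Plausible inference originates with Plumlee and Nelson (2018). Eckman et al. (2022) developed it into a general screening framework, and Zhao et al. (2025) give a tutorial. In nonparametric regression, Davies et al. (2009) similarly obtain a lower bound on the norm of a derivative by minimizing it over a confidence region.

The estimator and the theorem studied here are due to Keslin et al. (2024). They sketch a proof that combines a uniform law of large numbers for the discrepancy with a gap between expected discrepancies. The most detailed argument we know is that of Keslin (2026), who develops this plan in four lemmas. The first uses the Arzelà–Ascoli theorem to prove a uniform law for uniformly bounded candidates and bounded replication counts. The second obtains the gap in expectation from an assumed $L^1$ separation, the mean of the folded normal distribution and Gautschi's inequality. The third removes the bound on the candidates, and the fourth addresses diverging replication counts.

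The proof below uses none of these lemmas. It needs no compactness in a function space and never evaluates the expected discrepancy of an incorrect candidate. It also makes no division into cases according to the size of the candidate or the growth of the counts. All uniformity over candidates comes from the elementary inequality (4).

The ingredients have familiar sources. Inequality (3) is a weakened form of the identity for absolute values used by Knight (1998) in $L_1$ regression. Deriving consistency from the probability mass of the errors near their median is also standard in that subject; see Oberhofer (1982). Replacing a Lipschitz function by a constant on each cell of a partition is a classical device for empirical measures, as in Dudley (1969). Our contribution is to combine these ideas into a direct proof of the theorem.

## 3 PROBLEM OVERVIEW

Let the decision space $\mathscr X$ have metric $s$. For $\lambda\ge0$, write $M_\lambda$ for the functions $\phi:\mathscr X\to\mathbb R$ satisfying $|\phi(x)-\phi(x')|\le\lambda s(x,x')$ for all $x,x'$. The true Lipschitz constant $\lambda^\star$ is the least $\lambda$ with $\mu\in M_\lambda$.

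At design size $k$, the points $x_1,\dots,x_k$ receive $n_i=n_k(x_i)$ replications, with sample means $\bar Y_i$ and sample standard deviations $\widehat\sigma_i$. We suppress the dependence on $k$. By the *design* we mean the sequence of points together with their replication counts. As in the original theorem, it is chosen without reference to the outputs, and each index $i$ has its own replications.

**Assumption 1** The constant $\lambda^\star$ is finite. Given the design, all replications are independent, and those at $x_i$ have distribution $N(\mu(x_i),\sigma^2(x_i))$.

Define the errors, weights and discrepancy by

$$
e_i=\bar Y_i-\mu(x_i),\qquad w_i=\frac{\sqrt{n_i}}{\widehat\sigma_i},\qquad d(\phi)=\sum_{i=1}^k w_i\,|\bar Y_i-\phi(x_i)| .
$$

Given the design, $d(\mu)=\sum_i|w_ie_i|$ is a sum of absolute values of independent $t$ variables. Let $D_{1-\beta}$ be its $1-\beta$ quantile, that is, the least $z\ge0$ with $\mathbb P(d(\mu)>z\mid\text{design})\le\beta$. The plausible Lipschitz estimator is

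$$
\widehat\lambda_{1-\beta}=\inf\Big\{\lambda\ge0:\ \inf_{\phi\in M_\lambda}d(\phi)\le D_{1-\beta}\Big\},
$$

where $\inf\emptyset=\infty$. We take $0<\beta\le1$. The value $\beta=0$ has to be excluded because, as Keslin et al. (2024) observe, it makes the estimator identically zero.

We need only basic normal sampling theory. Given the design, the variables $e_1,\dots,e_k,w_1,\dots,w_k$ are independent, with $e_i\sim N(0,\sigma^2(x_i)/n_i)$ and $(n_i-1)\widehat\sigma_i^2/\sigma^2(x_i)\sim\chi^2_{n_i-1}$. When $n_i\ge4$, the conditional moments therefore satisfy

$$
\mathbb E\,w_i\ge\frac{\sqrt{n_i}}{\sigma(x_i)},\qquad
\mathbb E\,w_i^2=\frac{n_i-1}{n_i-3}\cdot\frac{n_i}{\sigma^2(x_i)}\le\frac{3n_i}{\sigma^2(x_i)},\qquad
\mathbb E\,(w_i^2e_i^2)\le3. \tag{1}
$$

The first statement is Jensen's inequality, the second uses $\mathbb E(1/\chi^2_\nu)=1/(\nu-2)$ for $\nu>2$, and the third follows from the second by independence.

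## 4 CONSISTENCY OF $\widehat\lambda_{1-\beta}$

The remaining hypotheses are those of Keslin et al. (2024), with the same labels.

**Assumption 2**

- (a) There are constants with $0<\underline\sigma\le\sigma(x)\le\overline\sigma<\infty$ on $\mathscr X$.
- (b) Every replication count is at least 4.
- (c) The count $n_k(x)$ is nondecreasing in $k$, and some $\lambda'\ge0$ satisfies $|n_k(x_i)-n_k(x_j)|\le\lambda's(x_i,x_j)$ for all $k$ and $i,j\le k$.
- (d) The space $\mathscr X$ is compact.
- (e) The points $x_1,x_2,\dots$ are i.i.d. from a distribution $\pi$ that gives positive probability to every nonempty open subset of $\mathscr X$.

Write $\Delta$ for the diameter of $\mathscr X$. We use Assumption 2(c) only through its consequence $\max_i n_i\le(1+\lambda'\Delta)\min_i n_i$.

**Theorem 1** (Keslin et al. 2024, Theorem 2) If Assumptions 1 and 2 hold, then for every $\beta\in(0,1]$ and $\varepsilon>0$,

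$$
\lim_{k\to\infty}\mathbb P\big(\widehat\lambda_{1-\beta}\le\lambda^\star-\varepsilon\big)=0 .
$$

*Proof.* We may suppose that $\varepsilon\le\lambda^\star$, since otherwise the event is empty. Put $\lambda=\lambda^\star-\varepsilon/2$ and $L=2\lambda^\star$. The classes $M_\lambda$ increase with $\lambda$, so the event implies $\inf_{\phi\in M_\lambda}d(\phi)\le D_{1-\beta}$.

*Step 1: Two neighborhoods.* Since $\mu\notin M_\lambda$, there are points $a,b$ and a number $\delta>0$ with $\mu(a)-\mu(b)-\lambda s(a,b)>2\delta$. By continuity, this remains true as $a$ and $b$ range over some nonempty open sets $A$ and $B$. For each $\phi\in M_\lambda$, the function $f=\mu-\phi$ then satisfies $f(a)-f(b)>2\delta$ on $A\times B$. Hence either $f\ge\delta$ throughout $A$, or $f\le-\delta$ throughout $B$.

Negating the outputs, $\mu$ and $\phi$ preserves the discrepancy and turns the second alternative into the first, with $B$ in place of $A$. It therefore suffices to prove, for any nonempty open $A$ and any $\delta>0$, that

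$$
\mathbb P\Big(\inf_{\phi\in F}d(\phi)\le D_{1-\beta}\Big)\to0,
\qquad\text{where }F=\{\phi\in M_\lambda:\ \mu-\phi\ge\delta\text{ on }A\}. \tag{2}
$$

*Step 2: A deterministic inequality.* Let

$$
u_i=\operatorname{sgn}(e_i),\qquad I_i=\mathbf 1\{x_i\in A,\ -\delta/2\le e_i<0\}.
$$

For $\phi\in F$, put $f=\mu-\phi$ and $m=\inf_A f\ge\delta$. Then

$$
|e_i+f(x_i)|\ \ge\ |e_i|+u_if(x_i)+mI_i . \tag{3}
$$

Indeed, with $r=e_i+f(x_i)$, this reads $|r|\ge u_ir+mI_i$. That is clear when $I_i=0$. When $I_i=1$, it holds because $u_i=-1$ and $r\ge m-\delta/2\ge m/2$.

By compactness, partition $\mathscr X$ into finitely many cells $C_1,\dots,C_J$ of diameter at most $\eta$. The number $\eta>0$ will be chosen below and does not depend on $k$. Set

$$
G=\sum_{i=1}^k w_iI_i,\qquad
S=\sum_{j=1}^J\Big|\sum_{i:\,x_i\in C_j}w_iu_i\Big|,\qquad
W=\sum_{i=1}^k w_i .
$$

The function $f$ is $L$-Lipschitz, so it varies by at most $L\eta$ on each cell and satisfies $|f|\le m+L\Delta$ everywhere. Replacing $f$ on each cell by its value at one point of that cell gives

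$$
\sum_{i=1}^k w_iu_if(x_i)\ge-(m+L\Delta)S-L\eta W .
$$

Now multiply (3) by $w_i$ and sum to obtain

$$
d(\phi)-d(\mu)\ \ge\ m(G-S)-L\Delta S-L\eta W\qquad\text{for every }\phi\in F. \tag{4}
$$

The right side depends on $\phi$ only through $m\ge\delta$.

*Step 3: Chebyshev's inequality.* By the strong law of large numbers, the fraction of design points in $A$ tends to $\pi(A)>0$ almost surely. Condition on a design with this property. By bounded convergence, it is enough to prove (2) conditionally. From here on, probabilities and moments are conditional, and $o_P(1)$ denotes a term tending to zero in probability.

Let $n=\min_{i\le k}n_i$ and $N=k\sqrt n$. By (1) and Assumption 2,

$$
\mathbb E\,w_i\ge\sqrt n/\overline\sigma,\qquad \mathbb E\,w_i^2\le K^2n,
\qquad\text{where }K=\sqrt{3(1+\lambda'\Delta)}\big/\underline\sigma .
$$

Each of $G$, $W$ and the $J$ inner sums in $S$ has at most $k$ independent terms, with the $i$th bounded in absolute value by $w_i$. After division by $N$, each thus has variance at most $K^2/k$ and differs from its mean by $o_P(1)$.

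The means are easy to bound because $w_i$ is independent of $e_i$. The inner sums in $S$ have mean zero, and $\mathbb EW\le KN$. For $x_i\in A$ we have $\mathbb EI_i\ge p$, where $p=\mathbb P(-\delta/2\le\overline\sigma Z<0)>0$ and $Z$ is standard normal. Hence $\mathbb EG\ge(p\sqrt n/\overline\sigma)\,\#\{i\le k:x_i\in A\}$. With $\gamma=p\,\pi(A)/\overline\sigma>0$, it follows that

$$
G/N\ge\gamma-o_P(1),\qquad S/N=o_P(1),\qquad W/N\le K+o_P(1).
$$

Neither $\gamma$ nor $K$ depends on the partition, so we may take $\eta=\delta\gamma/(2LK)$. With probability tending to one, $G\ge S$, in which case $m$ can be replaced by $\delta$ in (4). The resulting right side is at least $(\delta\gamma/2-o_P(1))N$. Since $N\ge k$,

$$
\mathbb P\Big(\inf_{\phi\in F}d(\phi)\ge d(\mu)+\frac{\delta\gamma k}{4}\Big)\to1. \tag{5}
$$

Finally, (1) gives $\operatorname{Var}d(\mu)\le3k$. Applying Chebyshev's inequality, first to the quantile and then to $d(\mu)$ itself, yields

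$$
D_{1-\beta}\le\mathbb E\,d(\mu)+\sqrt{3k/\beta}=d(\mu)+k\,o_P(1). \tag{6}
$$

Together, (5) and (6) prove (2). ∎

## 5 OTHER DESIGNS AND CONFIDENCE LEVELS

Keslin et al. (2024) remark that i.i.d. sampling of the design points is not necessary. The proof above supplies a weaker sufficient condition, which also admits deterministic designs. It further allows $\beta$ to decrease with $k$, making the convergence two-sided.

**Assumption 3** With probability one, the design has the following properties.

- (a) The ratio $\max_{i\le k}n_k(x_i)/\min_{i\le k}n_k(x_i)$ is bounded in $k$.
- (b) Every nonempty open $A\subseteq\mathscr X$ satisfies $\liminf_{k\to\infty}k^{-1}\#\{i\le k:x_i\in A\}>0$.

**Theorem 2** Suppose that Assumptions 1, 2(a), 2(b), 2(d) and 3 hold. Let $\beta_k\in(0,1]$ be constants with $k\beta_k\to\infty$. Then $\mathbb P(\widehat\lambda_{1-\beta_k}\le\lambda^\star-\varepsilon)\to0$ for every $\varepsilon>0$. If also $\beta_k\to0$, then $\widehat\lambda_{1-\beta_k}\to\lambda^\star$ in probability.

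*Proof.* Steps 1 and 2 are unchanged. In Step 3, condition on a design satisfying Assumption 3. Replace $1+\lambda'\Delta$ by a bound on the ratio in 3(a), and replace $\pi(A)$ by the lower limit in 3(b). Equation (6) still holds because $\sqrt{3k/\beta_k}=o(k)$. This proves the first claim.

For the second, $\widehat\lambda_{1-\beta_k}>\lambda^\star$ implies $d(\mu)>D_{1-\beta_k}$, since $\mu\in M_{\lambda^\star}$. That event has probability at most $\beta_k$, which is the confidence bound in Theorem 1 of Keslin et al. (2024). ∎

**Remark:** Like the original consistency theorem, both results concern designs chosen without reference to the outputs. We make no consistency claim for the output-driven sequential designs that Keslin et al. (2024) also propose.

## REFERENCES

Davies, P. L., A. Kovac, and M. Meise. 2009. "Nonparametric Regression, Confidence Regions and Regularization". *The Annals of Statistics* 37(5B):2597–2625.

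Dudley, R. M. 1969. "The Speed of Mean Glivenko–Cantelli Convergence". *The Annals of Mathematical Statistics* 40(1):40–50.

Eckman, D. J., M. Plumlee, and B. L. Nelson. 2022. "Plausible Screening Using Functional Properties for Simulations with Large Solution Spaces". *Operations Research* 70(6):3473–3489.

Keslin, G. 2026. "A Proof of the Convergence a Lipschitz Upper Confidence Bound". arXiv:2608.03081.

Keslin, G., D. W. Apley, and B. L. Nelson. 2024. "Plausible Inference with a Plausible Lipschitz Constant". In *Proceedings of the 2024 Winter Simulation Conference*. https://informs-sim.org/wsc24papers/inv155.pdf.

Knight, K. 1998. "Limiting Distributions for $L_1$ Regression Estimators under General Conditions". *The Annals of Statistics* 26(2):755–770.

Oberhofer, W. 1982. "The Consistency of Nonlinear Regression Minimizing the $L_1$-Norm". *The Annals of Statistics* 10(1):316–319.

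Plumlee, M., and B. L. Nelson. 2018. "Plausible Optima". In *Proceedings of the 2018 Winter Simulation Conference*, 1981–1992.

Zhao, J., G. Keslin, D. J. Eckman, and B. L. Nelson. 2025. "Methods of Plausible Inference: The Definitive Cookbook". In *Proceedings of the 2025 Winter Simulation Conference*. https://www.informs-sim.org/wsc25papers/inv171.pdf.
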